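\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tm}{\tilde m}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{A Load-Independent Rate of Convergence for the Power-of-Two-Choices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean-field approximation of the power-of-two-choices loses accuracy as the load approaches one. This paper shows that the loss disappears when the mean-field equilibrium is evaluated at an explicit random load. Consider $M$ identical servers with Poisson arrivals, exponential service, infinite buffers and sampling with replacement. The stationary state can be coupled with the random equilibrium so that their mean-square $\ell_1$ distance is at most $C/M$, with one absolute constant for all $M\ge1$ and all loads $\lambda<1$. For $\lambda\ge1/2$, no random load achieves a smaller order, and the mean-square error of the classical mean-field limit equals an explicit expression up to a factor $1+O(\sqrt{1-\lambda})$, uniformly in $M$.
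\end{abstract}

\section{Introduction}
Under the power-of-two-choices, a job arriving at a system of $M$ servers inspects two random queues and joins the shorter one. Let $s_k$ be the stationary fraction of servers with at least $k$ jobs. When the load $\lambda<1$ is fixed and $M\to\infty$, this fraction converges to $s_k^*(\lambda)=\lambda^{2^k-1}$ \cite{Mit,VDK}. Ying \cite{Yin16} used Stein's method to quantify the convergence, and proved that for fixed $\lambda$,
\begin{equation}
\E\|s-s^*(\lambda)\|_2^2=O\left(\frac{(\log M)^3(\log\log M)^2}{M}\right).\label{eq:ying}
\end{equation}
At a fixed load, the correct order is now known to be $1/M$. See Gast \cite{Gas} and Gast and Van Houdt \cite{GV}, as well as the earlier results of Graham \cite{Gra} and Luczak and McDiarmid \cite{LM}.

When the load approaches one, the available results cover separate regimes. Suppose that $1-\lambda$ is of order $M^{-\nu}$. Ying \cite{Yin17} obtained a rate of convergence for $\nu<1/5$. For buffers of size $O(\log M)$, Hairi, Liu and Ying \cite{HLY} bounded the mean-square error by $M^{-1+4\nu+o(1)}$ for $\nu<1/4$, and found its leading term for $\nu<1/18$. For $\nu>3$, Hurtado-Lange and Maguluri \cite{HM} proved that the scaled average queue length has an exponential limit. The closest work is that of Kalimulina \cite{Kal}, who considered the load $1-1/M$ in a model that also allows more choices and modulated service. She showed that the centered empirical distribution approaches a one-parameter family indexed by its mean, and identified the subsequential limit laws of that mean. Her limit theorem does not give a rate.

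This paper proves a single bound for all regimes. We define a random load $R$ through an explicit birth-death chain, and construct a coupling under which
\begin{equation}
\E\|s-s^*(R)\|_1^2\le \frac CM\qquad\text{for all }M\ge1\text{ and all }\lambda\in(0,1),\label{eq:intro}
\end{equation}
where $C$ is an absolute constant (Theorem~\ref{thm:main}). Compared with (\ref{eq:ying}), the norm is stronger and the logarithms are gone. The main gain, however, is that the constant does not depend on the load. This is impossible with $s^*(\lambda)$ in place of $s^*(R)$. For $\lambda\ge1/2$ we also prove a lower bound $c/M$ that holds for every random load (Theorem~\ref{thm:lower}). In the same range, (\ref{eq:intro}) determines the left side of (\ref{eq:ying}) up to a factor $1+O(\sqrt{1-\lambda})$, and hence gives its leading term for every $\nu>0$ (Corollary~\ref{cor:mse}).

The proof has two parts. We first show that $s$ stays within $O(M^{-1/2})$ of the curve of equilibria $\{s^*(\rho)\}$. We then drive the birth-death chain with the clocks of the queueing system, and show that it tracks the position of $s$ along the curve with the same accuracy. The second part is delicate because the restoring force along the curve is only of order $1-\lambda$, which may be smaller than any power of $1/M$. Every error term must therefore have mean $O((1-\lambda)/M)$.

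Several ingredients come from earlier work. Indexing equilibria by their mean and weighting low levels by $2^{-k}$ both appear in \cite{Kal}. Averaging idleness at a given population is used for other policies in \cite{GW,You}. The exponential potential in Lemma~\ref{lem:spread} is that of Peres, Talwar and Wieder \cite{PTW}, and its drift bound for this model is also in \cite[Lemma 3.3]{Kal}. The weighted $\ell_1$ norm in Lemma~\ref{lem:light} follows \cite{Mit,Yin16}, and the corrected means in Theorem~\ref{thm:corr} are perturbed test functions in the sense of \cite{Kus}. We prove all the estimates that we use. The only result quoted without proof is positive recurrence.

\section{The power-of-two-choices and its equilibrium at a random load}
There are $M$ servers, each with an infinite buffer and exponential service of rate one. Jobs arrive as a Poisson process of rate $\lambda M$, where $0<\lambda<1$. Each job samples two servers uniformly with replacement and joins the shorter queue, with ties broken at random. Let $Q_i$ be the length of queue $i$, and let $s_k$ be the fraction of queues with $Q_i\ge k$, so that $s_0=1$. Then $s=(s_k)_{k\ge1}$ is a positive recurrent Markov chain \cite{VDK}. Its \emph{transitions at level $k$} are
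\begin{align*}
s_k&\to s_k+1/M\quad\text{at rate }\lambda M(s_{k-1}^2-s_k^2),\\
s_k&\to s_k-1/M\quad\text{at rate }M(s_k-s_{k+1}).
\end{align*}
Expectations are stationary, and sums and norms run over $k\ge1$. The letters $c,C$ denote positive constants that may change from line to line. These constants, and those implicit in $O(\cdot)$ and $\asymp$, are absolute unless a dependence is stated. We write
\[
\eps=1-\lambda,\qquad \kappa=\eps+\frac1M,\qquad Y_k=1-s_k,\qquad m=\sum_ks_k=\frac1M\sum_iQ_i .
\]

The mean-field equilibrium at load $\rho\in[0,1)$ is $s_k^*(\rho)=\rho^{2^k-1}$. Its mean queue length $L(\rho)=\sum_k\rho^{2^k-1}$ is a smooth bijection from $[0,1)$ to $[0,\infty)$ with $L'\ge1$. Let $\rho(t)$ be the inverse function, and put
\[
y(t)=1-\rho(t),\qquad p_k(t)=s_k^*(\rho(t)),\qquad p_0(t)=1 .
\]
Thus $p(t)$ is the equilibrium with mean $t$, and $y(t)$ is its fraction of idle servers. Since $p_k'\ge0$ and $\sum_kp_k(t)=t$,
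\begin{equation}
\|p(t)-p(t')\|_1=|t-t'|.\label{eq:iso}
\end{equation}

\begin{lemma}\label{lem:curve}
For $t\ge0$ and $k\ge1$, we have $y(t)\asymp-y'(t)\asymp2^{-t}$ and
\[
|p_k(t)-\one\{k\le t\}|+|p_k'(t)|+|p_k''(t)|\le C2^{-|k-t|}.
\]
\end{lemma}
\begin{proof}
Put $\tau=\log_2(1/y)$ and $n=2^k-1$, so that $ny\asymp2^{k-\tau}$. The inequalities $1-\rho^n\le ny$ and $\rho^n\le e^{-ny}$ give $|\rho^n-\one\{k\le\tau\}|\le C2^{-|k-\tau|}$. Summing over $k$ gives $|t-\tau|\le C$. For $i=1,2$,
\[
0\le y^i\frac{d^i}{d\rho^i}\rho^n\le e^2(ny)^ie^{-ny}\le C2^{-|k-\tau|}.
\]
Hence $yL'\le C$ and $y^2L''\le C$. If $y\ge1/2$, then $yL'\ge1/2$. Otherwise the term $k=\lfloor\tau\rfloor$ has $ny\ge1/4$ and $\rho^{n-1}\ge1/4$, so $yL'\ge1/16$. Therefore $\rho'=1/L'\asymp y$ and $|\rho''|=L''/(L')^3\le Cy$. The chain rule completes the proof.
\end{proof}

We now define the random load. Let $\tm$ be the birth-death chain on $\{0,1/M,2/M,\dots\}$ with birth rate $\lambda M$ and death rate $M\rho(\tm)$. It describes how $m$ would move if $s$ were always equal to $p(m)$. Since $\rho(t)\to1>\lambda$, it has a stationary law $\tilde\pi$, and we set
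\begin{equation}
R=\rho(\tm),\qquad \tilde\pi(n)=\Prob(M\tm=n)\ \propto\ \prod_{j=1}^n\frac{\lambda}{\rho(j/M)}.\label{eq:R}
\end{equation}
Note that $s^*(R)=p(\tm)$.

\section{A coupling method for the rate of convergence}
\label{sec:main}
Let $\Delta F$ denote the increment of a function $F$ in a transition. For a quantity $Z$ attached to the transitions out of the current state, let $\av Z$ be the sum of $Z$ over these transitions, each weighted by its rate divided by $M$. The generator is then $GF=M\av{\Delta F}$, and $\av1\le2$. We use the following standard bound (cf.\ \cite{GZ}), which needs no integrability of $F$.

\begin{lemma}\label{lem:bar}
Consider a stationary Markov chain with a countable state space and bounded rates. If $F,f,h\ge0$ and $GF\le-f+h$, then $\E f\le\E h$.
\end{lemma}
\begin{proof}
We have $G(F\wedge n)\le-f\one\{F<n\}+h$ and $\E G(F\wedge n)=0$. Let $n\to\infty$.
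\end{proof}

With $v_k=\sum_{j\ge k}s_j$, the transition rates give
\begin{equation}
Gv_k=\lambda s_{k-1}^2-s_k,\qquad Gm=Y_1-\eps,\qquad G\tm=y(\tm)-\eps.\label{eq:basic}
\end{equation}
Define $z=m+\sum_k2^{-k}Y_k=1+\sum_k2^{-k}v_k$. Since $s_{k-1}^2-s_k=Y_k-2Y_{k-1}+Y_{k-1}^2$, the linear terms cancel in $Gz$, and
\begin{equation}
Gz\ge\frac12\sum_k2^{-k}Y_k^2-\eps,\qquad\text{where}\qquad \sum_k2^{-k}Y_k^2\ge2^{-m-3}.\label{eq:z}
\end{equation}
The second inequality follows from $\sum_{k\le\lceil m\rceil+1}Y_k\ge1$ and the Cauchy--Schwarz inequality.

We also define $g(t)=1+\ln(1+\kappa2^t)$. Direct differentiation gives
\[
1\le g\le C(1+t),\quad 0\le g'\le\ln2,\quad 0\le g''\le\min\{1,M2^{-t}\},\quad \eps(\ln2-g')\le2^{-t}.
\]
By Taylor's formula and (\ref{eq:basic}),
\begin{equation}
Gg(\tm)\le-\eps\ln2+C2^{-\tm},\qquad Gg(m)\le Y_1+C2^{-m}.\label{eq:g}
\end{equation}

\begin{lemma}\label{lem:mean}
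We have $\E Y_1=\E y(\tm)=\eps$ and $\E(R-\lambda)^2\le C\eps/M$. For $t=m$ and for $t=\tm$,
\[
\max_n\Prob(Mt=n)\le\eps,\qquad \E e^{-rt}\le C_rM\eps\quad(r>0),\qquad \E[2^{-t}g(t)]\le C\eps .
\]
\end{lemma}
\begin{proof}
Let $\pi$ be the law of $Mm$. Balancing the flows between $n-1$ and $n$ jobs gives
\begin{equation}
\pi(n)=\lambda\pi(n-1)+\E[Y_1;Mm=n],\qquad \tilde\pi(n)=\lambda\tilde\pi(n-1)+y(n/M)\tilde\pi(n),\label{eq:flow}
\end{equation}
where $\pi(-1)=\tilde\pi(-1)=0$. Summing over $n$ gives the two means. Iterating gives $\pi(n),\tilde\pi(n)\le\eps$, and the bound on $\E e^{-rt}$ follows.

Since $\E Gm=0$ and $z-m$ is bounded, $\E Gz=0$. So $\E2^{-m}\le16\eps$ by (\ref{eq:z}), while $\E2^{-\tm}\le C\eps$ by Lemma~\ref{lem:curve}. Next,
\[
2^{-t}g(t)\le2^{-t}+\eps+2^{-t}\ln(1+2^t/M).
\]
The last term is at most $2^{-t}$ when $t\le\log_2M$. For an integer $i\ge0$, it is at most $C(i+1)2^{-i}/M$ on the event $t-\log_2M\in[i,i+1)$, whose probability is at most $M\eps$. This proves the bound on $\E[2^{-t}g(t)]$.

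Finally, $f(t)=\int_{L(\lambda)}^t(\eps-y(r))\,dr$ is nonnegative, and $Gf(\tm)\le-(R-\lambda)^2+Cy(\tm)/M$. Apply Lemma~\ref{lem:bar}.
\end{proof}

The next lemma is the main step. It relies on estimates proved in Section~\ref{sec:drift}, which use only Lemmas~\ref{lem:curve}--\ref{lem:mean} and the formulas above.

\begin{lemma}\label{lem:heavy}
There is an absolute constant $\kappa_0\in(0,1/2]$ such that, if $\kappa\le\kappa_0$, then some coupling satisfies $\E\|s-s^*(R)\|_1^2\le C/M$.
\end{lemma}
\begin{proof}
Let each arrival cause a birth of $\tm$. At the points of an independent Poisson process of rate $M$, draw a uniform mark in $[0,1]$. A departure occurs at level $k$ if the mark lies in $(s_{k+1},s_k]$, and $\tm$ has a death if the mark is less than $\rho(\tm)$. Both marginal chains are positive recurrent, so the time averages of the joint chain are tight. Any limit point is a stationary law with the required marginals, and we fix one. The difference $m-\tm$ jumps by $\pm1/M$, at a rate of at most $M(Y_1+y(\tm))$.

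Theorem~\ref{thm:corr} provides corrected means $\zeta_\pm$, nonnegative functions $H_\pm,I,\cE_1,\cE_2,\cE_3$, and the estimates (\ref{eq:c1})--(\ref{eq:c6}). Fix one of the two signs and put
\[
\Xi=\pm(\zeta_\pm-\tm),\qquad D=\max\{\Xi,0\},\qquad \mu=\zeta_\pm\wedge\tm,\qquad H=H_\pm .
\]
We will show that $\E D^2\le C/M$. Note that $\mu\le m+C$.

We first claim that, for a large constant $K$, the following holds on $\{D>0\}$:
\begin{equation}
G\Xi\le-c2^{-\mu}(D\wedge1)-cH+(\cE_1+\cE_2+\cE_3)\one\{\tm\le m+K\}.\label{eq:Xi}
\end{equation}
Indeed, $\pm(y(\zeta_\pm)-y(\tm))=y(\mu+D)-y(\mu)\le-c2^{-\mu}(D\wedge1)$. Together with (\ref{eq:c2}), this proves (\ref{eq:Xi}) when $\tm\le m+K$. If $D>0$ and $\tm>m+K$, the sign must be negative and $\mu=\zeta_-=m+O(1)$. In that case (\ref{eq:c3}) gives $G\Xi\le C2^{-m-K}-c(2^{-m}+H)$, which proves the claim.

Now consider the Lyapunov function
\[
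F=(A+g(\tm))D^2+AD^3,\qquad F_1:=\frac{\partial F}{\partial\Xi}=2(A+g(\tm))D+3AD^2,
\]
where $A\ge1$ is a constant to be chosen. Since $|\Delta\Xi|\le C/M$, we have $GF=D=0$ when $\Xi<-C/M$. We may therefore assume $\Xi\ge-C/M$, which implies $g(\tm)\le g(\mu)+D+C$. Taylor's formula and $|\Delta g(\tm)|\le1/M$ give
\begin{equation}
GF\le F_1G\Xi+D^2Gg(\tm)+C(A+AD+g(\tm))M\av{(\Delta\Xi)^2}+CD\av{|\Delta\Xi|}.\label{eq:GF}
\end{equation}
By (\ref{eq:c4}), (\ref{eq:c5}) and the jump rate of $m-\tm$,
\[
M\av{(\Delta\Xi)^2}\le C\frac{2^{-\mu}+I}M\le C(2^{-\mu}+H),\qquad
\av{|\Delta\Xi|}\le CH+C\frac{2^{-\mu}+(2/3)^m}M .
\]
We also have $A+AD+g(\tm)\le D^2+C_Ag(\mu)$ and $D(2/3)^m/M\le2^{-m}D^2+(8/9)^m/M^2$. Using (\ref{eq:g}), the last three terms of (\ref{eq:GF}) add up to at most
\begin{equation}
-\eps D^2\ln2+C2^{-\mu}D^2+C(D+D^2)H+C_A\cE_4,\label{eq:three}
\end{equation}
where $C$ does not depend on $A$ and
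\[
\cE_4=\frac{2^{-m}g(m)+2^{-\tm}g(\tm)+g(m)I}M+\frac{(8/9)^m}{M^2}.
\]
Lemmas~\ref{lem:mean} and~\ref{lem:idle} give $\E\cE_4\le C\eps/M$.

Note that $F_1(D\wedge1)\ge2AD^2$ and $F_1\ge2A(D+D^2)$. We fix $A$ so large that half of the negative terms in (\ref{eq:Xi}), multiplied by $F_1$, absorbs the two middle terms of (\ref{eq:three}). Then
\[
GF\le-\eps D^2\ln2-c_12^{-\mu}(D\wedge1)F_1+F_1(\cE_1+\cE_2+\cE_3)\one\{\tm\le m+K\}+C\cE_4
\]
for some $c_1>0$. On $\{D>0,\ \tm\le m+K\}$ we have $\mu+D\le m+C$ and $g(\tm)\le Cg(m)$. On this event, therefore,
\[
\frac{2^\mu F_1}{D\wedge1}\le C2^{m-D}(1+D)^2g(m)\le C2^mg(m),\qquad F_1\le CD(1+m)\le C(1+m)^2 .
\]
Young's inequality gives
\begin{align*}
F_1\cE_1&\le c_12^{-\mu}(D\wedge1)F_1+C2^mg(m)\cE_1^2,\\
F_1\cE_2&\le\eps D^2/10+C(1+m)^2\cE_2^2/\eps .
\end{align*}
Consequently, in every state,
\[
GF\le-\frac\eps2D^2+C\left(2^mg(m)\cE_1^2+(1+m)^2\left(\frac{\cE_2^2}\eps+\cE_3\right)+\cE_4\right).
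\]
By (\ref{eq:c6}), the expression multiplying $C$ has mean $O(\eps/M)$. Lemma~\ref{lem:bar} gives $\E D^2\le C/M$.

Using both signs and (\ref{eq:c1}), we obtain $\E(m-\tm)^2\le C/M$. Lemma~\ref{lem:stat} gives $\E\|s-p(m)\|_1^2\le C/M$, and (\ref{eq:iso}) completes the proof.
\end{proof}

It remains to treat loads bounded away from one and systems of bounded size.

\begin{lemma}\label{lem:light}
If $\lambda\le\lambda_0<1$, then $\E\|s-s^*(\lambda)\|_1^2+\E\|s^*(R)-s^*(\lambda)\|_1^2\le C_{\lambda_0}/M$.
\end{lemma}
\begin{proof}
In this proof only, constants depend on $\lambda_0$, and $x_k=s_k-s_k^*(\lambda)$, $b_k=\lambda(s_k+s_k^*(\lambda))$. Then
\[
Gx_k=b_{k-1}x_{k-1}-(b_k+1)x_k+x_{k+1}.
\]
Since $\E Gs_k=0$, the quantity $\lambda\E s_{k-1}^2-\E s_k$ does not depend on $k$. It tends to zero, so
\begin{equation}
\E s_k=\lambda\E s_{k-1}^2\qquad\text{and}\qquad \E s_k^2\le\E s_k\le\lambda^k.\label{eq:rec}
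\end{equation}

Let $\theta=\lambda_0^{-1/8}$, and choose $k_0$ such that $\lambda_0(1+\lambda_0^{2^k-1})\le\sqrt{\lambda_0}$ for $k\ge k_0$. Put $d_1=1$, $d_{k+1}=d_k/4$ for $k<k_0$, and $d_{k+1}=\theta d_k$ for $k\ge k_0$. Then $w_k=d_1+\dots+d_k$ satisfies $w_k\asymp d_k\asymp\theta^k$ and $b_kd_{k+1}-d_k\le-cw_k$.

Define $r_k=(x_k^2+\theta^{-4k}/M)^{1/2}$ and $V=\sum_kw_kr_k$. The second derivative of $r_k$ in $x_k$ is at most $\theta^{2k}\sqrt M$, and transitions at level $k$ have total rate at most $2Ms_{k-1}$. Hence
\[
Gr_k\le b_{k-1}|x_{k-1}|-(b_k+1)|x_k|+|x_{k+1}|+\frac{3\theta^{-2k}+\theta^{2k}s_{k-1}}{\sqrt M}.
\]
With $Z=1+\sum_k\theta^{3k}s_{k-1}$, it follows that $GV\le-cV+CZ/\sqrt M$. Also $M\av{(\Delta V)^2}\le CZ/M$, so $G(V^2)\le-cV^2+CZ^2/M$. By (\ref{eq:rec}) and Minkowski's inequality, $\E Z^2\le C$. Thus $\E\|x\|_1^2\le\E V^2\le C/M$.

For the second term, put $D=|\tm-L(\lambda)|$. The drift $\lambda-\rho(\tm)$ points towards $L(\lambda)$ and has size at least $c(D\wedge1)$. So $G(D^2+D^3)\le-cD^2+C(1+D)/M$, which gives $\E D^2\le C/M$. Now use (\ref{eq:iso}).
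\end{proof}

\begin{lemma}\label{lem:small}
If $\lambda\ge1/2$, then some coupling satisfies $\E\|s-s^*(R)\|_1^2\le CM$.
\end{lemma}
\begin{proof}
Equation (\ref{eq:flow}) is a stochastic decomposition of the type in \cite{FC}. It says that $\pi$ and $\tilde\pi$ are the convolutions of the geometric law $(\eps\lambda^n)_{n\ge0}$ with the laws $\E[Y_1;Mm=n]/\eps$ and $y(n/M)\tilde\pi(n)/\eps$, respectively. Use the same geometric variable for both, and draw $s$ from its conditional law given $m$. Then
\[
\E(m-\tm)^2\le\frac{\E[m^2Y_1]+\E[\tm^2y(\tm)]}\eps .
\]
Lemma~\ref{lem:mean} gives $\E[\tm^2y(\tm)]\le CM\eps$.

For the other term, let $\Phi=\Phi_\alpha$ be the potential of Section~\ref{sec:drift}, so that $Y_1\le2e^{-\alpha m}\Phi$. For $0<r\le1$, Lemma~\ref{lem:spread} and (\ref{eq:J}) give
\[
G(e^{-rm}\Phi)\le e^{-rm}(-c\Phi+C+Cr\Phi).
\]
Fixing a small $r<\alpha$, we obtain $\E[m^2Y_1]\le C\E[e^{-rm}\Phi]\le C\E e^{-rm}\le CM\eps$. Finally, $\E\|s-p(m)\|_1^2\le C\E\Phi\le C$ by (\ref{eq:hardy}) and Lemma~\ref{lem:spread}.
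\end{proof}

The three lemmas together give the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $M\ge1$ and every $\lambda\in(0,1)$, the stationary state $s$ and the random load $R$ of (\ref{eq:R}) can be coupled so that
\[
\E\left[\left(\sum_{k=1}^\infty\left|s_k-R^{2^k-1}\right|\right)^2\right]\le\frac CM .
\]
\end{theorem}
\begin{proof}
If $\kappa\le\kappa_0$, use Lemma~\ref{lem:heavy}. If $\eps>\kappa_0/2$, use Lemma~\ref{lem:light} with $\lambda_0=1-\kappa_0/2$ and any coupling. In the remaining case $\lambda\ge1/2$ and $M<2/\kappa_0$, so Lemma~\ref{lem:small} suffices.
\end{proof}

The rate cannot be improved, even in the $\ell_2$ norm and even if the load is fitted to the observed state.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that $\E\|s-s^*(R')\|_2^2\ge c/M$ for every $M\ge1$, every $\lambda\in[1/2,1)$, and every $[0,1)$-valued random variable $R'$ defined jointly with $s$.
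\end{theorem}
\begin{proof}
The functions $h_k=s_{k-1}^2s_{k+1}-s_k^3$ vanish at every equilibrium, so $\|h\|_2\le6\|s-s^*(R')\|_2$. Since $|h_k|\le3(s_{k-1}-s_{k+1})$, the function $\|h\|_2^2$ is bounded. Its mean drift is zero, and therefore
\begin{equation}
M\E\av{\|\Delta h\|_2^2}\le2\left(\E\|h\|_2^2\right)^{1/2}\left(\E\|Gh\|_2^2\right)^{1/2}.\label{eq:low}
\end{equation}
A departure at level $j\ge2$ changes $h_{j-1}$ by $-s_{j-2}^2/M$. Hence
\[
M\av{\|\Delta h\|_2^2}\ge\frac1M\sum_{j\ge2}(s_j-s_{j+1})s_j^4\ge\frac{s_2^5}{5M}.
\]
By (\ref{eq:rec}), $\E s_2\ge\lambda^3$, so the left side of (\ref{eq:low}) is at least $c/M$.

Taylor's formula gives $\|Gh\|_2\le C(\|Gs\|_2+1/M)$. The drift $Gs$ is Lipschitz in $s$, and at $s^*(R)$ it has $\ell_1$ norm $|\lambda-R|$. Theorem~\ref{thm:main} and Lemma~\ref{lem:mean} thus give $\E\|Gh\|_2^2\le C/M$. By (\ref{eq:low}), $\E\|h\|_2^2\ge c/M$.
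\end{proof}

We now return to the error in (\ref{eq:ying}). Put
\[
\sigma^2=\E\|s-s^*(\lambda)\|_2^2,\qquad \tilde\sigma^2=\sum_{n\ge0}\tilde\pi(n)\sum_{k\ge1}\left(\rho(n/M)^{2^k-1}-\lambda^{2^k-1}\right)^2 .
\]

\begin{cor}\label{cor:mse}
For all $M\ge1$ and $\lambda\in(0,1)$, we have $|\sigma-\tilde\sigma|\le C/\sqrt M$ and $|\E m-\E\tm|\le C/\sqrt M$. If $\lambda\ge1/2$, then
\[
\tilde\sigma^2\ge\frac c{M(1-\lambda)}\qquad\text{and}\qquad\left|\frac{\sigma^2}{\tilde\sigma^2}-1\right|\le C\sqrt{1-\lambda}.
\]
\end{cor}
\begin{proof}
The first two bounds follow from Theorem~\ref{thm:main} and the triangle inequality. It then suffices to prove the lower bound on $\tilde\sigma^2$.

By Lemma~\ref{lem:curve}, there is a constant $K$ such that the indices in $[t-K,t+d+K]$ carry at least half of $\|p(t+d)-p(t)\|_1=d$. The Cauchy--Schwarz inequality gives $\|p(t+d)-p(t)\|_2^2\ge c\min\{d,d^2\}$.

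Since $\tilde\pi(n)-\tilde\pi(n-1)=\tilde\pi(n)(\lambda-\rho(n/M))/\lambda$, we have $\tilde\pi(n)\le2\E|R-\lambda|$. Lemma~\ref{lem:mean} then gives $\tilde\pi(n)\le\min\{\eps,C\sqrt{\eps/M}\}\le1/2$. Take $d=c\max\{(M\eps)^{-1},(M\eps)^{-1/2}\}$ with $c$ small. Then
\[
\Prob(|\tm-L(\lambda)|\le d)\le(2dM+1)\max_n\tilde\pi(n)\le3/4 .
\]
Hence $\tilde\sigma^2\ge c\min\{d,d^2\}\ge c/(M\eps)$.
\end{proof}

In particular, $M\sigma^2\to\infty$ as $\lambda\to1$, so Theorem~\ref{thm:main} fails if $R$ is replaced by $\lambda$.

\section{Drift properties near the curve of equilibria}
\label{sec:drift}
This section proves the estimates used in Lemmas~\ref{lem:heavy} and~\ref{lem:small}. We assume $\lambda\ge1/2$ throughout. Define
\[
\xi_i=Q_i-m,\qquad \Phi_\beta=\frac1M\sum_i\cosh(\beta\xi_i).
\]

\begin{lemma}\label{lem:spread}
There is $\beta_0\in(0,1]$ such that $G\Phi_\beta\le-\frac\beta{24}(\Phi_\beta-2)$ for $0<\beta\le\beta_0$ and all $M\ge1$.
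\end{lemma}
\begin{proof}
A transition at queue $i$ changes $\xi_l$ by $\pm(\one\{l=i\}-1/M)$, and each queue has transitions at rate at most $3$. The second-order Taylor terms therefore contribute at most $C\beta^2\Phi_\beta$.

Put $f_i=\sinh(\beta\xi_i)$, and let a bar denote the average over queues. The first-order term of a transition at queue $i$ is $\pm\beta(f_i-\bar f)/M$. Departures contribute $\frac\beta M\sum_{i:Q_i=0}(f_i-\bar f)\le0$. Arrivals contribute
\[
\frac{\beta\lambda}{M^2}\sum_{i,l}(f_i\wedge f_l-\bar f)=-\frac{\beta\lambda}{2M^2}\sum_{i,l}|f_i-f_l|\le-\frac{\beta\lambda}2\,\overline{|f-f_*|},
\]
where $f_*=\sinh(\beta h)$ and $h$ is a median of $\xi$.

Suppose $h>0$. Then $\overline{\xi^-}=\overline{\xi^+}\ge h/2$, and at most half of the $\xi_i$ are negative. Convexity of $\sinh$ on $[0,\infty)$ gives $\overline{f^-}\ge f_*/2$. Hence $|f_*|\le2\overline{|f-f_*|}$, and by symmetry this also holds for $h\le0$. Thus $3\overline{|f-f_*|}\ge\overline{|f|}\ge\Phi_\beta-1$, and
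\[
G\Phi_\beta\le-\frac\beta{12}(\Phi_\beta-1)+C\beta^2\Phi_\beta .
\]
This proves the lemma for small $\beta_0$.
\end{proof}

Fix $\alpha=\min\{\beta_0/8,1/10\}$ and $a=\alpha/2$. Write $j$ for the level of a transition, and define
\[
\Phi=\Phi_\alpha,\qquad \Lambda=\Big(\frac1M\sum_ie^{8\alpha|\xi_i|}\Big)^{1/8},\qquad J=e^{\alpha|j-m|}+\Lambda .
\]
Then $1\le\Phi\le\Lambda$ and $\Lambda^8\le2\Phi_{8\alpha}$. Since each queue has transitions at rate at most $3$,
\begin{equation}
|\Delta\Phi|\le\frac{CJ}M,\qquad \av{|\Delta\Phi_\beta|}\le\frac{C\Phi_\beta}M\quad(\beta\le\beta_0),\qquad \av{J^i}\le C\Lambda^i\quad(1\le i\le8).\label{eq:J}
\end{equation}

From now on we assume $\kappa\le\kappa_0$, where the absolute constant $\kappa_0$ will be decreased finitely many times. To obtain errors proportional to $\eps$, we work with weighted expectations. A \emph{weight} $\psi$ is one of the three functions
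\[
1,\qquad e^{-am},\qquad 2^{-m}g(m).
\]
Each is nonincreasing in $m$ and satisfies $|\psi'|+|\psi''|\le C\psi$. Since $Gm\ge-\eps$, we have $G\psi\le C\kappa\psi$. For $F\ge0$, the product rule gives
\begin{equation}
G(\psi F)\le\psi\left(GF+C\kappa F+C\av{|\Delta F|}\right).\label{eq:prod}
\end{equation}
Taking $F=\Phi_{8\alpha}$ and using Lemmas~\ref{lem:bar} and~\ref{lem:spread}, we obtain
\begin{equation}
\E[\psi\Lambda^8]\le C\E\psi.\label{eq:Lambda}
\end{equation}

\begin{lemma}\label{lem:mom}
Let $V,h\ge0$ satisfy $|\Delta V|\le C_0J/M$ and $G(V^2)\le-c_0V^2+h$. If $\kappa$ is small in terms of $c_0$, then for every weight $\psi$ and $q\in\{1,2,4\}$,
\[
\E[\psi V^{2q}]\le C\,\E[\psi(h^q+M^{-q})],
\]
where $C$ depends only on $c_0$ and $C_0$.
\end{lemma}
\begin{proof}
Expanding $(V+\Delta V)^{2q}$ and using (\ref{eq:J}) gives
\[
G(V^{2q})+C\av{|\Delta(V^{2q})|}\le qV^{2q-2}G(V^2)+C\sum_{i=1}^{2q}V^{2q-i}(\Lambda/\sqrt M)^i ,
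\]
where we used $M^{1-i}\le M^{-i/2}$ for $i\ge2$. By (\ref{eq:prod}) and Young's inequality,
\[
G(\psi V^{2q})\le\psi\left(-\frac{c_0}2V^{2q}+Ch^q+C\Lambda^{2q}M^{-q}\right).
\]
Apply Lemma~\ref{lem:bar} and (\ref{eq:Lambda}).
\end{proof}

For a constant $m_*>0$, which will be fixed in Lemma~\ref{lem:stat}, define the event
\[
\cB=\{\Phi>3\}\cup\{m<m_*\}.
\]

\begin{cor}\label{cor:bad}
If $\kappa$ is small in terms of $m_*$, then $\E[\psi\Lambda^2\one_\cB]\le C_{m_*}M^{-2}\E\psi$ for every weight $\psi$.
\end{cor}
\begin{proof}
Constants in this proof may depend on $m_*$. For $V_1=(\Phi-2)^+$, Lemma~\ref{lem:spread} and (\ref{eq:J}) give $G(V_1^2)\le-cV_1^2+C\Lambda^2/M$. The function $V_2=(m_*+2-z)^+$ is bounded and has jumps of at most $1/M$. Where it is positive, (\ref{eq:z}) gives $Gz\ge2^{-m_*-6}-\eps\ge c$. Hence $G(V_2^2)\le-cV_2^2+C/M$.

Since $\one_\cB\le V_1^8+V_2^8$, Lemma~\ref{lem:mom} with $q=4$ gives $\E[\psi\one_\cB]\le CM^{-4}\E\psi$. Now use (\ref{eq:Lambda}) and the Cauchy--Schwarz inequality.
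\end{proof}

We next study the distance from the curve. Write $p_k=p_k(m)$, and define
\begin{gather*}
x_k=s_k-p_k,\qquad u_k=\sum_{l\ge k}x_l,\qquad b_k=\lambda(s_k+p_k),\qquad \omega_k=2^{-|k-m|},\\
\delta=\lambda-\rho(m)=y(m)-\eps,\qquad \eta=|\delta|+|x_1|+\frac1M,\qquad H_\theta=\sum_k\theta^kx_k^2 .
\end{gather*}
Note that $x_0=u_1=0$ and that $b_k\in[0,2]$ is nonincreasing in $k$. Since $p_k=\rho(m)p_{k-1}^2$, (\ref{eq:basic}) becomes
\begin{equation}
Gv_k=b_{k-1}x_{k-1}-x_k+\delta p_{k-1}^2,\qquad Gm=\delta-x_1.\label{eq:lin}
\end{equation}
The noise at levels far from $m$ is controlled by the inequality
\begin{equation}
\frac tM\le(t-t')^2+\frac{2t'}M\qquad\text{for }Mt\in\{0,1,2,\dots\},\ t'\ge0.\label{eq:int}
\end{equation}
This is clear for $t=0$. For $i=Mt\ge1$ and $r=Mt'$, it follows from $(i-r)^2+2r-i=(i-r-1)^2+i-1$.

\begin{lemma}\label{lem:H}
For $\theta\in\{2/3,e^{-\alpha},e^\alpha\}$, we have $|\Delta H_\theta|\le C(\theta^j+\theta^m)/M$ and
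\[
GH_\theta\le-cH_\theta+C\theta^m\left(\|x\|_2^2+\delta^2+\frac1M\right)+CH_\theta\one\{\Phi>3\}.
\]
\end{lemma}
\begin{proof}
The first claim follows from $|x_k|\le1$ and $|\Delta x_k|\le(\one\{j=k\}+C\omega_k)/M$. By (\ref{eq:lin}) and Lemma~\ref{lem:curve},
\[
Gx_k=b_{k-1}x_{k-1}-(b_k+1)x_k+x_{k+1}+O(\omega_k\eta).
\]
The increments of $s_k$ and $p_k$ never have opposite signs, so $(\Delta x_k)^2\le(\one\{j=k\}+C\omega_k^2)/M^2$. Also $\lambda(s_{k-1}+s_k)\le b_{k-1}+|x_{k-1}|$. Hence
\[
M\av{(\Delta x_k)^2}\le\frac{(b_{k-1}+|x_{k-1}|)(s_{k-1}-s_k)+(s_k-s_{k+1})+C\omega_k}M .
\]
Apply (\ref{eq:int}) with $t=s_l-s_{l+1}$ and $t'=p_l-p_{l+1}\le C\omega_k$ for $l=k-1,k$. In the term containing $|x_{k-1}|$, use $s_{k-1}-s_k\le|x_{k-1}|+|x_k|+C\omega_k$. This gives
\[
M\av{(\Delta x_k)^2}\le b_{k-1}(x_{k-1}-x_k)^2+(x_k-x_{k+1})^2+\frac CM(x_{k-1}^2+x_k^2+\omega_k).
\]
When we add $2x_kGx_k$, the cross terms cancel:
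\[
G(x_k^2)\le b_{k-1}x_{k-1}^2+(b_{k-1}-2b_k-1)x_k^2+x_{k+1}^2+\frac CM(x_{k-1}^2+x_k^2+\omega_k)+C\omega_k\eta|x_k| .
\]
Multiply by $\theta^k$ and sum. Since $1/2<\theta<2$, we have $\sum_k\theta^k\omega_k\le C\theta^m$, and so
\[
GH_\theta\le\sum_k\left(\chi_k+\frac CM\right)\theta^kx_k^2+\frac{C\theta^m}M+C\eta\sqrt{\theta^mH_\theta},
\]
where $\chi_k=(\theta-2)b_k+b_{k-1}-1+1/\theta\le C$. This proves the lemma on $\{\Phi>3\}$.

On $\{\Phi\le3\}$ we have $|b_k-2\lambda\one\{k\le m\}|\le Ce^{-\alpha|k-m|}$. Take a large constant $K$ and a small $\kappa_0$. If $\theta<1$ and $k\le m-K$, then $\chi_k$ is close to $2\theta-3+1/\theta<0$. If $\theta>1$ and $k\ge m+K$, then $\chi_k$ is close to $1/\theta-1<0$. In both cases $\chi_k+C/M\le-c$, and every other index satisfies $\theta^k\le C\theta^m$. Young's inequality and $\eta^2\le3(\delta^2+\|x\|_2^2+1/M)$ complete the proof.
\end{proof}

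Define
\[
W_0=e^{\alpha m}H_{e^{-\alpha}}+e^{-\alpha m}H_{e^\alpha}=\sum_k2\cosh(\alpha(k-m))x_k^2,\qquad U=\sum_ku_k^2 .
\]
The following deterministic bounds hold for all $M$ and $\lambda$:
\begin{equation}
|x_k|+|u_k|\le Ce^{-\alpha|k-m|/2}\sqrt{W_0},\qquad \|x\|_1^2+\|u\|_1^2\le CW_0\le C\Phi.\label{eq:hardy}
\end{equation}
For the bound on $u_k$ with $k\le m$, use $u_k=-\sum_{l<k}x_l$. For $W_0\le C\Phi$, use $x_k^2\le|s_k-\one\{k\le m\}|+C\omega_k$ and sum the contribution of each queue.

\begin{lemma}\label{lem:W}
There are constants $A_1$ and $m_1$ such that $W=W_0+A_1U$ satisfies $|\Delta\sqrt W|\le CJ/M$ and, for every $m_*\ge m_1$,
\[
GW\le-cW+C\left(\delta^2+\Lambda/M+\Lambda\one_\cB\right).
\]
The constants $c$ and $C$ do not depend on $m_*$.
\end{lemma}
\begin{proof}
For $\theta=e^{\pm\alpha}$ we have $|G\theta^{-m}|\le C\eta\theta^{-m}$ and $M\av{|\Delta\theta^{-m}\Delta H_\theta|}\le C\Lambda/M$. Outside $\cB$, $W_0\le C$ and hence $\eta W_0\le C\eta\sqrt{W_0}$. On $\cB$ we use $\eta\le3$ and $W_0\le C\Lambda$. The product rule and Lemma~\ref{lem:H} give
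\begin{equation}
GW_0\le-cW_0+A_1\|x\|_2^2+C\left(\delta^2+\Lambda/M+\Lambda\one_\cB\right)\label{eq:W0}
\end{equation}
for some constant $A_1$.

Let $T_k=\sum_{l\ge k}p_l'(m)\in[0,1]$. Since $\sum_lp_l'=1$ and $\sum_lp_l''=0$, Lemma~\ref{lem:curve} gives
\[
|T_k-\one\{k\le m\}|+|T_k-p_{k-1}^2|+|T_k'|\le C\omega_k .
\]
Thus $\|\Delta u\|_2^2\le C(1+|j-m|)/M^2$, and by (\ref{eq:lin}),
\[
Gu_k=b_{k-1}x_{k-1}-x_k+T_kx_1+O\big(\omega_k(|\delta|+1/M)\big).
\]
Summation by parts, with $x_k=u_k-u_{k+1}$ and $u_1=0$, gives
\[
2\sum_ku_k(b_{k-1}x_{k-1}-x_k)=-\sum_k(1+b_k)x_k^2-\sum_{k\ge2}(b_{k-1}-b_k)u_k^2\le-\|x\|_2^2 .
\]
By (\ref{eq:hardy}), it follows that
\[
GU\le-\|x\|_2^2+Ce^{-\alpha m/2}W_0+C(|\delta|+1/M)\sqrt{W_0}+C\Lambda/M .
\]
Multiply this by $A_1$ and add (\ref{eq:W0}). For large $m_1$, the term $CA_1e^{-\alpha m/2}W_0$ is absorbed when $m\ge m_1$, and is at most $C\Lambda\one_\cB$ otherwise. Since $W\asymp W_0$, Young's inequality gives the drift bound.

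Finally, $\sqrt W$ is a weighted Euclidean norm of $(x,u)$, and its weights change by a factor $1+O(1/M)$ in a transition. The triangle inequality gives $|\Delta\sqrt W|\le C(\sqrt W+e^{\alpha|j-m|/2})/M\le CJ/M$.
\end{proof}

\begin{lemma}\label{lem:stat}
The constants $m_*$ and $\kappa_0$ can be chosen so that, for every weight $\psi$,
\begin{equation}
\E[\psi(W+\delta^2)]\le\frac CM\E\psi.\label{eq:first}
\end{equation}
In particular, $\E\|s-p(m)\|_1^2\le C/M$. Moreover,
\begin{equation}
\E\left[2^{-m}g(m)W+(1+m)^32^{-m}\delta^2+\delta^4+e^{-am}\left(W^2+\Lambda\one_\cB+M^{-2}\right)\right]\le\frac{C\eps}M.\label{eq:second}
\end{equation}
\end{lemma}
\begin{proof}
Let $\varphi>0$ be bounded with $|\varphi'|\le C\varphi$, and put $f(t)=\int_{L(\lambda)}^t\varphi(r)(\eps-y(r))\,dr\ge0$. Then $|f''|\le C\varphi\cdot(y+\eps)$, and
\[
Gf(m)\le-\varphi(m)\delta(\delta-x_1)+C\varphi(m)(y(m)+\eps)/M .
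\]
Since $2\delta x_1\le\delta^2+x_1^2$, Lemma~\ref{lem:bar} gives
\begin{equation}
\E[\varphi(m)\delta^2]\le\E[\varphi(m)x_1^2]+\frac CM\E[\varphi(m)(y(m)+\eps)].\label{eq:delta}
\end{equation}

Apply Lemma~\ref{lem:mom} to $V=\sqrt W$ with $q=1$. Using (\ref{eq:Lambda}), Corollary~\ref{cor:bad}, and (\ref{eq:delta}) with $\varphi=\psi$, we get
\[
\E[\psi W]\le C_1\E[\psi x_1^2]+\frac{C_{m_*}}M\E\psi ,
\]
where $C_1$ does not depend on $m_*$. By (\ref{eq:hardy}), $x_1^2\le C_2e^{-\alpha m_*}W+\one_\cB$ with $C_2$ absolute. We now fix $m_*\ge m_1$ such that $C_1C_2e^{-\alpha m_*}\le1/2$, and then decrease $\kappa_0$ as Corollary~\ref{cor:bad} requires. Since $\E[\psi W]\le C\E[\psi\Lambda]<\infty$, the term in $W$ can be absorbed on the left. Together with (\ref{eq:delta}), this proves (\ref{eq:first}).

For (\ref{eq:second}), recall from Lemma~\ref{lem:mean} that $\E[2^{-m}g(m)]\le C\eps$ and $\E e^{-am}\le CM\eps$. The first term is bounded by (\ref{eq:first}). For the second, use (\ref{eq:delta}) with $\varphi(t)=(1+t)^32^{-t}$, and note that $\varphi(m)x_1^2\le C2^{-m}W$. For the third, use $\delta^4\le(y(m)+\eps)\delta^2$ and (\ref{eq:first}). Finally, Lemma~\ref{lem:mom} with $q=2$ and Corollary~\ref{cor:bad} give
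\[
\E\left[e^{-am}\left(W^2+\Lambda\one_\cB+M^{-2}\right)\right]\le C\E\delta^4+\frac C{M^2}\E e^{-am}\le\frac{C\eps}M.\qedhere
\]
\end{proof}

The noise in the coupling of Lemma~\ref{lem:heavy} comes from short queues. We measure it by
\[
I=\sum_k(4/9)^kY_k .
\]

\begin{lemma}\label{lem:idle}
$\E[g(m)I]\le C\eps$.
\end{lemma}
\begin{proof}
Let $\bar v_k=\sum_{l<k}Y_l=k-1-m+v_k$. By (\ref{eq:basic}),
\[
G\bar v_k\le Y_k-2Y_{k-1}+2\eps Y_{k-1}+Y_{k-1}^2 .
\]
Hence the bounded nonnegative function $\Gamma=\sum_k(2^{-k}-(4/9)^k)\bar v_k$ satisfies
\[
G\Gamma\le-\frac I9+\sum_k2^{-k}(\eps Y_k+Y_k^2).
\]
Since $Y_k=1-p_k-x_k$, we have $\sum_k2^{-k}Y_k^2\le C(2^{-m}+e^{-\alpha m}W)$. The Cauchy--Schwarz inequality then gives $g(m)\sum_k2^{-k}Y_k\le C(1+\sqrt W)$. In every transition $\Delta\Gamma\,\Delta g(m)\le0$. By (\ref{eq:g}), therefore,
\[
G(g(m)\Gamma)\le-\frac{g(m)I}9+C\left(\eps(1+\sqrt W)+2^{-m}g(m)+e^{-am}W+Y_1\right).
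\]
Each term in the parentheses has mean $O(\eps)$, by Lemma~\ref{lem:mean} and (\ref{eq:first}).
\end{proof}

We can now construct the corrected means. Their drifts lie on opposite sides of the drift of the birth-death chain, up to small errors. Put $H_-=H_{1/2}$ and $H_+=H_{2/3}$.

\begin{theorem}\label{thm:corr}
If $\kappa\le\kappa_0$, there are nonnegative functions $\zeta_\pm,\cE_1,\cE_2,\cE_3$ of $s$ such that
\begin{gather}
|\zeta_\pm-m|\le C,\qquad |\Delta\zeta_\pm|\le C/M,\qquad \E(\zeta_\pm-m)^2\le C/M,\label{eq:c1}\\
\pm\left(G\zeta_\pm-y(\zeta_\pm)+\eps\right)\le-cH_\pm+\cE_1+\cE_2+\cE_3,\label{eq:c2}\\
G\zeta_-\ge c(2^{-m}+H_-)-\eps,\label{eq:c3}\\
\av{|\Delta(\zeta_\pm-m)|}+Y_1/M\le C\left(H_\pm+(2/3)^m/M\right),\label{eq:c4}\\
M^2\av{|\Delta(\zeta_\pm-m)|^2}+Y_1\le C(2^{-m}+I),\qquad I/M\le H_\pm+C2^{-m},\label{eq:c5}\\
\E\left[2^mg(m)\cE_1^2+(1+m)^2\left(\cE_2^2/\eps+\cE_3\right)\right]\le C\eps/M.\label{eq:c6}
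\end{gather}
\end{theorem}
\begin{proof}
Let $\gamma_0(t)=\sum_k2^{-k}(1-p_k(t))$. Fix a smooth function $\vartheta$ with values in $[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put $\gamma(t)=\gamma_0(t)\vartheta(t-\kappa^{-1/2})$. By Lemma~\ref{lem:curve},
\begin{equation}
\gamma_0(t)+|\gamma'(t)|+|\gamma''(t)|\le C(1+t)2^{-t}.\label{eq:gamma}
\end{equation}
Define
\[
\zeta_-=z-\gamma(m),\qquad \zeta_+=\zeta_-+A_2H_+,
\]
where $A_2=2/c$ and $c$ is the constant of Lemma~\ref{lem:H}. Both functions are nonnegative, because $z-\gamma_0(m)=m-\sum_k2^{-k}x_k\ge m/2$.

\emph{Size and jumps.} Clearly $|\zeta_\pm-m|\le C$. If $\gamma(m)\ne\gamma_0(m)$, then $m>\kappa^{-1/2}$. For small $\kappa_0$ this implies $\gamma_0(m)\le\kappa$ and $y(m)\le\kappa/2$, and hence $\kappa\le2(|\delta|+1/M)$. Also $H_+\le\min\{2,W\}\le C\sqrt W$. Thus, in every state,
\begin{equation}
|\zeta_\pm-m|\le C\left(\sqrt W+|\delta|+1/M\right).\label{eq:close}
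\end{equation}
With $\theta_-=1/2$ and $\theta_+=2/3$, Lemma~\ref{lem:H} and (\ref{eq:gamma}) give
\[
|\Delta(\zeta_\pm-m)|\le\frac CM\left(\theta_\pm^j+(2/3)^m\right).
\]
These bounds and (\ref{eq:first}) prove (\ref{eq:c1}). Transitions at level $j$ have total rate at most $2MY_{j+1}$, and (\ref{eq:int}) gives $Y_k/M\le x_k^2+2(1-p_k)/M$. Now (\ref{eq:c4}) and (\ref{eq:c5}) follow from
\[
\sum_k(2/3)^k(1-p_k)\le C(2/3)^m,\qquad \sum_k(4/9)^k(1-p_k)\le C2^{-m}.
\]

\emph{Drift.} By (\ref{eq:lin}) and $b_k=2\lambda p_k+\lambda x_k$,
\[
Gz=\delta+\frac\lambda2H_--\sum_k2^{-k}(1-\lambda p_k)x_k-\delta\sum_k2^{-k}(1-p_{k-1}^2).
\]
Here $0\le1-\lambda p_k\le\eps+C2^{k-m}$, and the last sum is $O((1+m)2^{-m})$. Also $|G\gamma(m)|\le C(1+m)2^{-m}\eta$. By (\ref{eq:hardy}), $\sum_k2^{-k}|x_k|\le Ce^{-am}\sqrt W$ and $(1+m)|x_1|\le C\sqrt W$. Therefore
\[
\left|G\zeta_--\delta-\frac\lambda2H_-\right|\le C\left(2^{-m}\sqrt W+(1+m)2^{-m}(|\delta|+1/M)+\eps e^{-am}\sqrt W\right).
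\]
Since $H_+\le e^{-\alpha m}W\le Ce^{-\alpha m}\Lambda$, Lemma~\ref{lem:H} gives
\[
A_2GH_+\le-2H_++C(2/3)^m(W+\delta^2+1/M)+Ce^{-\alpha m}\Lambda\one_\cB .
\]
Furthermore, $H_-\le H_+$, $\delta=y(m)-\eps$, and $|y(\zeta_\pm)-y(m)|\le C2^{-m}|\zeta_\pm-m|$. In view of (\ref{eq:close}), inequality (\ref{eq:c2}) holds for both signs with
\begin{align*}
\cE_1&=C\left(2^{-m}\sqrt W+(1+m)2^{-m}|\delta|+(2/3)^m(W+\delta^2+1/M)\right),\\
\cE_2&=C\eps e^{-am}\sqrt W,\qquad \cE_3=Ce^{-\alpha m}\Lambda\one_\cB .
\end{align*}

For (\ref{eq:c3}), note that $H_-\le2\sum_k2^{-k}Y_k^2+C2^{-m}$. Hence (\ref{eq:z}) gives $Gz\ge c(2^{-m}+H_-)-\eps$. Also $\gamma$ vanishes beyond $\kappa^{-1/2}+1$. We take $\vartheta$ nonincreasing, so that $\gamma'\le0$. Since $Gm\ge-\eps$, (\ref{eq:gamma}) gives
\[
G\gamma(m)\le C\kappa(2+\kappa^{-1/2})2^{-m}\le C\sqrt\kappa\,2^{-m}.
\]
This proves (\ref{eq:c3}) for small $\kappa_0$.

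\emph{Mean of the errors.} Since $a<\ln(9/8)$, we have $(8/9)^mg(m)\le Ce^{-am}$. Thus
\[
2^mg(m)\cE_1^2\le C\left(2^{-m}g(m)W+(1+m)^32^{-m}\delta^2+e^{-am}(W^2+\delta^4+M^{-2})\right).
\]
Also $(1+m)^2\cE_2^2/\eps\le C\eps W$ and $(1+m)^2\cE_3\le Ce^{-am}\Lambda\one_\cB$. Lemma~\ref{lem:stat} now gives (\ref{eq:c6}).
\end{proof}

\section{Conclusions}
For the supermarket model with two choices and exponential service, the mean-field equilibrium at the random load (\ref{eq:R}) approximates the stationary state with mean-square error at most $C/M$, uniformly over all loads below one. This order is optimal among all random loads when $\lambda\ge1/2$. The growth of the classical mean-field error in heavy traffic thus comes from a single coordinate, the position along the curve of equilibria, and a birth-death chain describes that coordinate. We have not tried to make the constant $C$ small.

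\end{document}
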